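# The Price of Partial Differential Privacy in Online Decentralized Learning: Matching Regret Bounds for Unequal Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Online Decentralized Learning (ODL) with partial differential privacy (DP), only some devices randomize their messages, and these devices may use links outside the social network. Ching et al. bounded the regret of one such framework, with a privacy guarantee for each round separately. We study the best possible regret when samples are protected over the whole run and the data may react to past messages. The topology, the set of DP devices, the mini-batch sizes and the privacy budgets are all arbitrary. Our framework DRiP has regret $\mathcal O(\sqrt T(N\sqrt D+W))$, with no logarithmic factor. Here $N$ is the number of samples per round, $D$ is the diameter, and $W$ is an explicit quantity that depends neither on the topology nor on the non-DP devices. A lower bound matches this on every graph up to an absolute constant whenever the DP devices number at most the model dimension or come in boundedly many types. In all other cases it matches up to $\mathcal O(\log^{1/4}T)$. We also choose the DP devices and the topology within a constant factor of the best bound, and show that partial DP can beat both no DP and full DP by a polynomial factor.**

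## I. Introduction

Devices in the Social Internet of Things (SIoT) trust one another according to relations such as common ownership. When they train a model without a server, these relations restrict who may talk to whom, and a sparse social network spreads information slowly. Ching et al. [1] proposed *partial* DP as a remedy: a fraction $\varphi$ of the devices add noise, and any two of them may then be linked. For their framework ODLF-PDP, their main theorem [1, Theorem 2] states the regret bound

$$\mathcal O\Big(\sqrt T\,\frac{\varphi^2}{\epsilon^2\delta^2\mathcal B_{avg}}\Big),\tag{1}$$

where $\epsilon$ is the privacy budget of one round, $\delta$ is the spectral gap, and $\mathcal B_{avg}$ is the average mini-batch size. Three issues remain. The cost of privacy is multiplied by the cost of the network. The bound does not distinguish between unequal devices. Finally, without a lower bound it cannot tell which devices should adopt DP.

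Other work resolves only parts of these issues. Without privacy, accelerated gossip among $n$ devices has regret $\mathcal O(n\delta^{-1/4}\sqrt{T\log n})$, which is nearly optimal on particular graphs [2] and extends to compressed messages [3]. The private methods of [4]–[6] perturb every device, and [7] uses correlated noise but needs a server. With a trusted curator, privacy has only an additive cost in fixed dimension if the data are fixed in advance [8], while adaptive data are harder [9]. Optimal rates under unequal budgets are known for statistical estimation [10], [11]. We know of no matching regret bounds for a network that mixes DP and non-DP devices.

We propose **D**amped **R**andom-release learn**i**ng with **P**artial privacy (DRiP). Each DP device buffers its gradients and releases them at random times, at a rate fitted to its mini-batch size and budget. The common update contains one damping term for each rate. These terms keep the waiting time of a DP device from being charged to the samples of the other devices.

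Our contributions are as follows.

1. DRiP separates the cost of privacy from the topology and from the non-DP devices, while protecting each sample over all rounds (Theorem 1).
2. A lower bound for all protocols shows that its dependence on every parameter is optimal, apart from the factor described in the abstract (Theorem 2).
3. A **Ba**ll **Co**vering algorithm (BaCo) selects the DP devices and the topology with an approximation guarantee (Theorem 3), a task treated heuristically in [1].

The upper bound also covers data fixed in advance. The privacy term of the lower bound needs data that react to past messages, so we do not claim that this term is optimal for fixed data.

## II. Preliminaries and Motivation

### A. Mini-batch Online Decentralized Learning

The communication topology $G_c=(V,E_c)$ is connected, with $n\ge2$ devices and diameter $D$. In round $t=1,\dots,T$, device $i$ outputs a decision $x_i^t\in\mathcal X\subseteq\mathbb R^m$, receives $\mathcal B_i\ge1$ samples $\xi_{i,t}^l$, and sends a message to each neighbor. Smaller batches can be padded with zero-cost samples. As in [1], the global cost is

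$$f_t(x)=\sum_{i\in V}\sum_{l=1}^{\mathcal B_i}f(x,\xi_{i,t}^l).$$

We write $N=\sum_i\mathcal B_i=n\mathcal B_{avg}$ and make two assumptions, with $\|\cdot\|$ the Euclidean norm.

1. $\mathcal X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.
2. Each $f(\cdot,\xi)$ is convex, and a subgradient of norm at most $L$ is available at every point of $\mathcal X$.

The devices know $G_c$ and all parameters, and use independent private randomness. Thus each *output* (a decision or a message) is drawn from a probability kernel that depends on what the device has received and output so far. The *transcript* consists of all outputs. The *environment* chooses the samples of round $t$ from its own randomness and the transcript of earlier rounds.

**Definition 1 (Regret).** The regret of device $j$ is

$$Reg_j^T=\sum_{t=1}^Tf_t(x_j^t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

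Its expectation is at least the regret against a fixed comparator used in [1].

### B. Partial Differential Privacy

We protect each sample against all other parties, as in [12], and allow adaptive inputs, as in [13]. A *driver* for a device is a deterministic rule that supplies its samples and incoming messages as functions of its earlier outputs. Two drivers are *adjacent* if they differ only in the rule for one sample position $(t,l)$.

**Definition 2 (Partial DP).** Let $P\subseteq V$ be the set of DP devices, with budgets $\epsilon_i>0$, and let $\varphi=|P|/n$. A protocol is *partially private* if, for each $i\in P$, the probability of any event about the entire output sequence of $i$ changes by a factor of at most $e^{\epsilon_i}$ between adjacent drivers.

### C. Impact of Topology, Mini-batch Sizes and Partial DP

In $\tau$ rounds, device $i$ receives $\mathcal B_i\tau$ samples. DP limits the information it can reveal about them to the order of $\psi(\epsilon_i\mathcal B_i\tau)$, where

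$$\psi(\alpha)=\frac{\alpha^2}{1+\alpha}.$$

Learning a direction in $\mathbb R^m$ takes information of order $m$. Privacy therefore acts like a set of delays, which motivates the following quantity.

**Definition 3 (Privacy Load).**

$$W=\max\Big\{\sum_{i\in P}\mathcal B_i\sqrt{\tau_i}\ :\ 0\le\tau_i\le T,\ \ \sum_{i\in P}\psi(\epsilon_i\mathcal B_i\tau_i)\le m\Big\}.\tag{2}$$

Since $\psi$ is convex, (2) is a convex program. For $P=\emptyset$ we have $W=0$.

**Theorem 1 (Upper bound).** DRiP is partially private. For every environment and every device $j$,

$$\mathbb E[Reg_j^T]\le54\,RL\sqrt T\Big(N\sqrt{\min\{D,T\}}+W\Big).$$

Let $K$ be the smallest of three numbers: $\lceil|P|/m\rceil$, the number of distinct pairs $(\mathcal B_i,\epsilon_i)$ in $P$, and $1+\log_2T$. Put $K=1$ if $P=\emptyset$.

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Let $\mathcal X$ be the ball of radius $R$, and let $G_c$, $P$, $(\mathcal B_i)$, $(\epsilon_i)$, $m$ and $T$ be arbitrary. For every partially private protocol there are a device $j$ and an environment with linear costs such that

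$$\mathbb E[Reg_j^T]\ge c_0\,RL\sqrt T\Big(N\sqrt{\min\{D,T\}}+K^{-1/4}W\Big).$$

In particular, the two bounds match up to an absolute constant whenever $|P|\le m$, however unequal the devices are. The load also has a closed form.

**Proposition 1.** Let

$$\overline W=\Big(m\sum_{i\in P}\frac{\mathcal B_i}{\epsilon_i}\Big)^{1/2}+m^{1/4}\Big(\sum_{i\in P}\Big(\frac{\mathcal B_i}{\epsilon_i}\Big)^{2/3}\Big)^{3/4}.$$

Then $W\le\overline W$, and $W\ge\overline W/2$ if $T\ge m/(\epsilon_i\mathcal B_i)$ for all $i\in P$. If all batches have size $\mathcal B$ and all budgets equal $\epsilon$, then for every $T$ the minimax regret of the worst device on the ball is

$$\Theta\bigg(RLN\sqrt T\Big[\sqrt{\min\{D,T\}}+\min\Big\{\varphi\sqrt T,\ \frac{\varphi^{1/2}(m/n)^{1/2}+\varphi^{3/4}(m/n)^{1/4}}{\sqrt{\epsilon\mathcal B}}\Big\}\Big]\bigg).\tag{3}$$

All proofs are given in Appendix A.

## III. Methodology

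### A. The Design of BaCo

Let $G_s$ be a connected social network, and suppose that all DP devices use the same budget $\epsilon$. As in [1], a design $(P,G_c)$ is *admissible* if $G_c$ is connected and each of its links either belongs to $G_s$ or joins two devices of $P$. Theorems 1 and 2 identify the objective

$$\Phi(P,G_c)=N\sqrt{\min\{D,T\}}+W.$$

BaCo adapts the weighted $k$-center method of Hochbaum and Shmoys [14]. For each $r=0,\dots,n-1$ it builds one candidate, measuring distances in $G_s$.

1) *Packing Step:* Choose a maximal set of devices with pairwise distances greater than $2r$.

2) *Selection Step:* In the ball of radius $r$ about each chosen device, select a device with the smallest mini-batch size. The selected devices form $P_r$.

3) *Linking Step:* Add to $G_s$ a star on $P_r$.

BaCo returns the design with the smallest $\Phi$ among these candidates and $(\emptyset,G_s)$.

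**Theorem 3.** The design returned by BaCo minimizes $\Phi$ over all admissible designs up to a factor $\sqrt8$.

### B. The Design of DRiP

DRiP cuts time into $S=\lceil T/\Delta\rceil$ *frames* of $\Delta=2D$ rounds, the last possibly shorter. One frame suffices to sum vectors up a breadth-first tree and send the total back down. If $T<\Delta$, every device simply plays $0$.

1) *Waiting times.* If $\sum_{i\in P}\psi(\epsilon_i\mathcal B_iT)\le m$, put $\tau_i=T$ for all $i\in P$. Otherwise, note that

$$F_i(\tau)=\frac{\psi(\epsilon_i\mathcal B_i\tau)}{\mathcal B_i\sqrt\tau}$$

increases continuously from $0$ to $\infty$. Put $\tau_i=\min\{T,F_i^{-1}(\lambda)\}$, with $\lambda>0$ chosen so that $\sum_{i\in P}\psi(\epsilon_i\mathcal B_i\tau_i)=m$. For $i\notin P$ put $\tau_i=0$. From now on, $\tau_i$ denotes these values.

Devices with $\tau_i=T$ ignore their samples and only relay. The others form the *active* set $A$. If $A=\emptyset$, all devices play $0$. For $i\in A$ define

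$$p_i=\frac{\Delta}{\max\{\Delta,\tau_i\}},\qquad b_i=L\mathcal B_i\Delta,\qquad\omega_i=\frac{b_i}{\sqrt{p_i}},\qquad\rho_i=\frac{\omega_i}{\sum_{l\in A}\omega_l}.$$

Also put $\Gamma=L\sqrt\Delta\,(N\sqrt\Delta+W)$ and $\eta=R/(19\Gamma\sqrt S)$.

2) *Gradients.* In frame $s$, all devices hold the same point $y_s\in\mathbb R^m$ and play its projection $x_s=\mathcal P_{\mathcal X}(y_s)$. Let $\nu_s$ be the unit vector along $y_s-x_s$, or $0$ if $y_s=x_s$. For each sample, an active device takes a subgradient $\gamma$ at $x_s$ and stores

$$\tilde\gamma=\gamma+\max\{0,-\langle\gamma,\nu_s\rangle\}\,\nu_s\tag{4}$$

in its buffer. This way of handling the constraint is due to Cutkosky [15].

3) *Random release.* At the end of frame $s$, device $i\in A$ tosses a fresh coin $\chi_{i,s}\in\{0,1\}$ with mean $p_i$. On $0$ it sets $a_{i,s}=0$. On $1$ it computes $a_{i,s}$ from its buffer and empties the buffer. A non-DP device releases the exact sum.

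A DP device uses a batched form of the halfspace mechanism of Duchi et al. [16]. Let $J=\lceil\epsilon_i\rceil$ and $\kappa=\epsilon_i/(4J)$. The device splits its buffer, in order of arrival, into chunks of $\lfloor1/(2\kappa)\rfloor$ vectors, the last possibly smaller. For each chunk $C$ it draws $J$ independent pairs $(Z,Y)$, where $Z\sim\mathcal N(0,I_m)$, $Y\in\{\pm1\}$ and

$$\mathbb E[Y\mid Z]=\frac\kappa L\sum_{\tilde\gamma\in C}\|\tilde\gamma\|\,\mathrm{sign}\langle\tilde\gamma,Z\rangle.\tag{5}$$

The release $a_{i,s}$ is the sum of $\sqrt{8\pi}\,LYZ/\epsilon_i$ over all pairs of all chunks.

4) *Damped update.* Let $a_s=\sum_{i\in A}a_{i,s}$. Starting from $v_{0,0}=v_{i,0}=z_0=z_1=0$, every device computes

$$\begin{aligned}v_{0,s}&=v_{0,s-1}+a_s,\qquad v_{i,s}=(1-p_i)v_{i,s-1}+a_s\quad(i\in A),\\z_{s+1}&=-\eta\Big(v_{0,s}+\sum_{i\in A}\rho_i(1-p_i)v_{i,s}\Big).\end{aligned}\tag{6}$$

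The point used in frame $s$ is $y_s=z_{s-1}$. It depends only on $a_1,\dots,a_{s-2}$, which have reached every device by then.

The term $v_0$ alone gives gradient descent. The usual analysis of delayed gradients would then yield $(N\sum_i\mathcal B_i\tau_i)^{1/2}$ in place of $\sum_i\mathcal B_i\sqrt{\tau_i}$, so the non-DP devices would enter the cost of privacy. Each term $v_i$ adds a negative square to the regret that absorbs the error caused by the buffer of device $i$. This is in the spirit of passivity arguments in control [17].

## IV. Performance Evaluation

Our evaluation is analytical, and we report no experiments.

### A. Comparison of Regret Bounds

The Chebyshev argument of [18] gives $D=\mathcal O(\delta^{-1/2}\log n)$. Indeed, some polynomial of this degree equals $1$ at $1$ and has modulus below $1/n$ at the other eigenvalues of the communication matrix. Applied to that matrix, it has only positive entries. Table I uses this conversion.

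TABLE I. Order of the regret divided by $\sqrt T$, for $R=L=1$

| Result | Privacy | Upper bound | Lower bound |
|---|---|---|---|
| Ching et al. [1] | $\varphi n$ devices, per round | $\varphi^2/(\epsilon^2\delta^2\mathcal B_{avg})$, with $n,m$ hidden | none |
| Wan et al. [2] | none ($\mathcal B_i=1$) | $n\delta^{-1/4}\sqrt{\log n}$ | particular graphs |
| DRiP | any subset, whole run | $N\sqrt D+W$, at most of order $N\delta^{-1/4}\sqrt{\log n}+\overline W$ | every graph |

Compared with (1), the privacy term contains no spectral gap, and it grows as $\epsilon^{-1/2}$ instead of $\epsilon^{-2}$ when $\epsilon$ decreases. Expression (1) vanishes at $\varphi=0$, so by Theorem 2 it must be read together with a non-private term.

Formula (3) also clarifies the role of mini-batches. In the worst case, larger batches reduce the privacy cost per sample as $\mathcal B^{-1/2}$ and leave the network cost per sample unchanged.

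DRiP routes messages along a tree, whereas [1] and [2] use gossip. We claim no novelty for the case $P=\emptyset$.

### B. Benefit of Partial DP

Ching et al. observed experimentally that an intermediate number of DP devices can be best. The matching bounds let us prove such a statement for optimal protocols.

**Example 1.** Let $G_s$ be a path, $\mathcal B_i=\epsilon=1$, $m=n^2$ and $T\ge n^2$. Then $K=1$ for every design. With $k\ge1$ DP devices, Proposition 1 gives $W=\Theta(n\sqrt k)$. Every device is within social distance $D$ of a DP device, so $k(2D+1)\ge n$. Even spacing attains $D=\mathcal O(n/k)$. The optimal regret with $k$ DP devices is therefore

$$\Theta\big(RL\sqrt T\,(n\sqrt{n/k}+n\sqrt k)\big).$$

Full DP gives order $RLn^{3/2}\sqrt T$, and so does no DP, where $D=n-1$. The choice $k=\lceil\sqrt n\rceil$ gives order $RLn^{5/4}\sqrt T$. ■

## V. Conclusion

The regret of ODL with partial DP splits into a network term and a privacy load that is determined by the DP devices alone. DRiP attains this bound, and BaCo nearly minimizes it over all admissible designs. Two questions remain open here. One is whether the factor $K^{1/4}$ can be removed when the DP devices both outnumber the dimension and are of many types. The other is the optimal privacy term for data fixed in advance.

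## References

[1] C.-W. Ching, H.-S. Huang, C.-A. Yang, J.-J. Kuo, and R.-H. Hwang, "Efficient online decentralized learning framework for social Internet of Things," in *IEEE GLOBECOM*, 2021.

[2] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[3] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

[4] J. Zhu, C. Xu, J. Guan, and D. O. Wu, "Differentially private distributed online algorithms over time-varying directed networks," *IEEE Trans. Signal Inf. Process. Netw.*, 2018.

[5] Y. Xiong *et al.*, "Privacy preserving distributed online optimization over unbalanced digraphs via subgradient rescaling," *IEEE Trans. Control Netw. Syst.*, 2020.

[6] Z. Chen and Y. Wang, "Locally differentially private distributed online learning with guaranteed optimality," arXiv:2306.14094.

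[7] J. Zhang, L. Zhu, D. Fay, and M. Johansson, "Locally differentially private online federated learning with correlated noise," arXiv:2411.18752.

[8] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar, "A few experts suffice: Near-optimal (private) online learning with limited subscriptions," arXiv:2612.28113.

[9] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private online prediction from experts: Separations and faster rates," arXiv:2210.13537.

[10] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755.

[11] M. Aliakbarpour, A. Fallah, S. Roy, and R. Stevens, "High-probability bounds for heterogeneous local differential privacy," arXiv:2510.11895.

[12] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

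[13] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," in *ICML*, 2023.

[14] D. S. Hochbaum and D. B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems," *J. ACM*, 1986.

[15] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," in *ICML*, 2020.

[16] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[17] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[18] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[19] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

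[20] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985.

[21] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *SODA*, 2017.

[22] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," arXiv:2005.10783.

## Appendix

### A. Theoretical Analysis

The function $\psi$ is increasing. For $\alpha\ge0$ and $s\ge1$ it satisfies

$$\psi(\alpha)\le\min\{\alpha,\alpha^2\}\le2\psi(\alpha),\qquad\alpha\le\psi(\alpha)+\sqrt{\psi(\alpha)},\qquad s\psi(\alpha)\le\psi(s\alpha)\le s^2\psi(\alpha).\tag{7}$$

We first record the properties of the waiting times and of the release mechanism.

**Lemma 1.** The waiting times satisfy $W/2\le\sum_{i\in P}\mathcal B_i\sqrt{\tau_i}\le W$ and

$$\sum_{i\in P\cap A}m\Big(\frac1{\epsilon_i^2\tau_i}+\frac{\mathcal B_i}{\epsilon_i}\Big)\le W^2.\tag{8}$$

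*Proof of Lemma 1.* The case $\sum_{i\in P}\psi(\epsilon_i\mathcal B_iT)\le m$ is immediate. Otherwise write $\psi_i=\psi(\epsilon_i\mathcal B_i\tau_i)$ and $\widehat W=\sum_{i\in P}\mathcal B_i\sqrt{\tau_i}$. Feasibility gives $\widehat W\le W$. We have $\psi_i\le\lambda\mathcal B_i\sqrt{\tau_i}$, with equality on $P\cap A$. Summing gives $m/\lambda\le\widehat W$.

Let $\tau'$ be feasible in (2). If $\tau_i'>\tau_i$, then $F_i(\tau_i')\ge\lambda$, so $\mathcal B_i\sqrt{\tau_i'}\le\psi(\epsilon_i\mathcal B_i\tau_i')/\lambda$. Hence $W\le\widehat W+m/\lambda\le2\widehat W$.

Finally, the $i$-th term of (8) equals $m\mathcal B_i^2\tau_i/\psi_i=m\psi_i/\lambda^2$. These terms sum to at most $m^2/\lambda^2\le W^2$. □

**Lemma 2.** DRiP is partially private. Given a buffer of $M\ge1$ vectors, the release of a DP device is unbiased for their sum and has mean squared error at most $51L^2m(\epsilon_i^{-2}+M/\epsilon_i)$.

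*Proof of Lemma 2.* Formula (4) either keeps $\gamma$ or removes its component along $\nu_s$, so $\|\tilde\gamma\|\le L$. The right side of (5) therefore lies in $[-\frac12,\frac12]$. Replacing one vector changes it by at most $2\kappa$. This changes the probability of either value of $Y$ by a factor of at most $1+4\kappa\le e^{\epsilon_i/J}$.

Fix two adjacent drivers, and fix the coins and Gaussian vectors of device $i$, which are independent of the data. Under both drivers the outputs are the same function of the sequence of signs $Y$. The probability of a sign sequence is a product of conditional probabilities. The differing sample position lies in at most one chunk, so at most $J$ factors differ. The ratio is thus at most $e^{\epsilon_i}$. Inactive devices do not use their samples.

For any vector $\gamma$, we have $\mathbb E[\|\gamma\|\,\mathrm{sign}\langle\gamma,Z\rangle Z]=\sqrt{2/\pi}\,\gamma$. Each term of the release therefore has mean $J^{-1}\sum_{\tilde\gamma\in C}\tilde\gamma$, which proves unbiasedness. The terms are independent, with second moment $8\pi L^2m/\epsilon_i^2$. Since $\lfloor1/(2\kappa)\rfloor\ge1/(4\kappa)$, their number is at most $J(1+4\kappa M)\le1+2M\epsilon_i$. The bound follows from $16\pi<51$. □

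***Proof of Theorem 1.*** Privacy is part of Lemma 2. If $T<2D$, playing $0$ has regret at most $RLNT$, which is within the claim. Assume $T\ge\Delta$, so that $S\Delta\le2T$.

*Step 1: Reduction to linear costs.* Let $x^*$ minimize $\sum_tf_t$. By Lemma 1, the samples of inactive devices contribute at most

$$2RLT\sum_{i\notin A}\mathcal B_i\le2RL\sqrt T\,W.$$

This settles the case $A=\emptyset$. For any other sample, $\langle\tilde\gamma,y_s-x_s\rangle\ge0$ by (4), and $\langle\nu_s,x_s-x^*\rangle\ge0$ by the projection property. Hence

$$f(x_s,\xi)-f(x^*,\xi)\le\langle\gamma,x_s-x^*\rangle\le\langle\tilde\gamma,y_s-x^*\rangle.$$

Let $g_{i,s}$ be the sum of the vectors stored by $i\in A$ in frame $s$, so $\|g_{i,s}\|\le b_i$. Let $g_s=\sum_ig_{i,s}$. It remains to bound the expectation of $\sum_s\langle g_s,z_{s-1}-x^*\rangle$.

Let $r_{i,s}$ and $q_{i,s}$ be the sums in the buffer before and after the coin toss, and let $w_{i,s}$ be the release error. Then $q_{i,0}=0$ and

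$$r_{i,s}=q_{i,s-1}+g_{i,s},\qquad q_{i,s}=(1-\chi_{i,s})r_{i,s},\qquad a_{i,s}=\chi_{i,s}r_{i,s}+w_{i,s}.$$

For the analysis, continue these recursions and (6) for $s>S$, with fresh coins and $g_{i,s}=w_{i,s}=0$. Almost surely all buffers are eventually empty. Sums over $s$ now run over all $s\ge1$. With $w_s=\sum_iw_{i,s}$,

$$g_s=a_s-w_s+\sum_{i\in A}(q_{i,s}-q_{i,s-1}),\qquad\sum_sg_s=\sum_sa_s-\sum_sw_s.\tag{9}$$

For a random sequence $u$, define the norm $[u]=(\mathbb E\sum_s\|u_s\|^2)^{1/2}$.

*Step 2: Moments.* We have

$$\|r_{i,s}\|\le b_i\sum_{s'\le\min\{s,S\}}\mathbf 1\{\chi_{i,s'}=\dots=\chi_{i,s-1}=0\}.$$

Square this and group the pairs of indices by the smaller one. This gives

$$[r_i]^2\le b_i^2S\sum_{l\ge0}(2l+1)(1-p_i)^l\le\frac{2Sb_i^2}{p_i^2}.\tag{10}$$

The errors $w_{i,s}$ are conditionally centered and drawn independently across devices, so they are orthogonal. Also $\mathbb E\langle w_s,z_s\rangle=0$, because $z_s$ depends only on $a_1,\dots,a_{s-1}$.

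In frames $1,\dots,S$, a DP device makes at most $S\Delta/\tau_i$ releases in expectation, and they contain at most $S\Delta\mathcal B_i$ vectors in total. Lemma 2 and (8) give

$$\mathbb E\Big\|\sum_sw_s\Big\|^2=[w]^2\le51L^2S\Delta W^2\le51S\Gamma^2.\tag{11}$$

By Lemma 1, $\sum_ib_i\le\sum_i\omega_i\le\Gamma$. Since $\chi_{i,s}$ is independent of $r_{i,s}$, (10) gives $[\chi_ir_i]^2=p_i[r_i]^2\le2S\omega_i^2$. By the triangle inequality,

$$[g]\le\Gamma\sqrt S,\qquad[a]\le(\sqrt2+\sqrt{51})\Gamma\sqrt S\le9\Gamma\sqrt S.\tag{12}$$

In particular, $[v_i]\le[a]/p_i$ is finite for $i\in A$.

*Step 3: Damping.* If $v_s=(1-p)v_{s-1}+a_s$, then

$$-2\langle a_s,(1-p)v_{s-1}\rangle=\|a_s\|^2+(1-p)^2\|v_{s-1}\|^2-\|v_s\|^2.$$

Sum this over $s$, for $p=0$ and for each $p_i$. Using $1-(1-p_i)^2\ge p_i$ and $\sum_i\rho_i=1$, we obtain

$$\sum_s\langle a_s,z_s\rangle\le\eta\sum_s\|a_s\|^2-\frac\eta2\Big\|\sum_sa_s\Big\|^2-\frac\eta2\sum_{i\in A}\rho_ip_i\sum_s\|v_{i,s}\|^2.$$

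Moreover, $-\langle\sum_sa_s,x^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\|\sum_sa_s\|^2$. Therefore

$$\mathbb E\sum_s\langle a_s,z_s-x^*\rangle\le\frac{R^2}{2\eta}+81\eta S\Gamma^2-\frac\eta2\sum_{i\in A}\rho_ip_i[v_i]^2.\tag{13}$$

*Step 4: Movement.* By (6),

$$z_{s+1}-z_s=-\eta\Big(a_s+\sum_{l\in A}\rho_l(1-p_l)(a_s-p_lv_{l,s-1})\Big).$$

Each $p_lv_{l,s-1}$ is the convolution of $a$ with a geometric probability distribution. Hence $z_{s+1}-z_s=-\eta(\mu*a)_s$ for a deterministic scalar sequence $(\mu_l)_{l\ge0}$ with $\sum_l|\mu_l|\le3$. Young's convolution inequality gives $[\mu*u]\le3[u]$ for every $u$. With (12),

$$\mathbb E\sum_s\langle g_s,z_{s-1}-z_s\rangle\le3\eta[g][a]\le27\eta S\Gamma^2.\tag{14}$$

*Step 5: Buffers.* Fix $i\in A$. Define $d_0=0$ and $d_s=(1-p_i)d_{s-1}+z_{s+1}-z_s$. Convolutions commute, so $d=-\eta\,\mu*v_i$ and $[d]\le3\eta[v_i]$.

The sequence $\bar z_s=z_s-(1-p_i)d_{s-1}$ satisfies $\bar z_{s+1}-\bar z_s=p_id_s$. Summation by parts has no boundary terms, since $q_{i,s}$ vanishes at $s=0$ and for large $s$. It gives

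$$\sum_s\langle q_{i,s}-q_{i,s-1},z_s\rangle=(1-p_i)\sum_s\langle g_{i,s}-\chi_{i,s}r_{i,s},d_{s-1}\rangle-p_i\sum_s\langle q_{i,s},d_s\rangle.$$

The coin $\chi_{i,s}$ is independent of $(r_{i,s},d_{s-1})$, so it can be replaced by $p_i$ in expectation. This is where the random release times are needed. By Cauchy–Schwarz, (10) and $[q_i]\le[r_i]$,

$$\begin{aligned}\mathbb E\sum_s\langle q_{i,s}-q_{i,s-1},z_s\rangle&\le([g_i]+2p_i[r_i])\,[d]\le12\eta b_i\sqrt S\,[v_i]\\&\le\frac\eta2\rho_ip_i[v_i]^2+72\eta S\,\frac{\omega_i^2}{\rho_i}.\end{aligned}\tag{15}$$

The first term cancels against (13). For the second, $\sum_i\omega_i^2/\rho_i=(\sum_i\omega_i)^2\le\Gamma^2$.

*Step 6: Summation.* Combining (9), (11) and (13)–(15),

$$\mathbb E\sum_s\langle g_s,z_{s-1}-x^*\rangle\le\frac{R^2}{2\eta}+180\eta S\Gamma^2+\sqrt{51}\,R\Gamma\sqrt S\le27R\Gamma\sqrt S.$$

Since $\Gamma\sqrt S\le L\sqrt T(2N\sqrt D+\sqrt2W)$, adding the contribution of the inactive devices proves the theorem. □

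For the lower bound we use the costs $f(x,\xi)=\langle\xi,x\rangle$ with $\|\xi\|\le L$. The network term follows from the standard blocking argument for delayed feedback [19], [2].

**Lemma 3.** For every protocol there are a device $j$ and an environment with $\mathbb E[Reg_j^T]\ge\frac16RLN\sqrt{T\min\{D,T\}}$.

*Proof of Lemma 3.* Take two devices at distance $D$. Every device is at distance at least $\lceil D/2\rceil$ from one of them. So for one of the two, called $j$, the devices at least this far away receive at least $N/2$ samples per round.

Put $\ell=\min\{T,\lceil D/2\rceil\}$ and fix a unit vector $u$. In each of $\lfloor T/\ell\rfloor$ consecutive blocks of $\ell$ rounds, give all these devices the samples $\pm Lu$, with one independent uniform sign per block. All other samples are zero.

A sign cannot affect the decisions of $j$ within its own block, so the expected cost of $j$ is zero. By Khintchine's inequality, the expected regret is at least

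$$\tfrac12RLN\ell\sqrt{\lfloor T/\ell\rfloor/2}\ge\tfrac14RLN\sqrt{\ell T}.\qquad\square$$

The next lemma lets several groups of DP devices hide directions at the same time, each on its own time scale. The environment subtracts from each secret the part that is already public, like the informed trader of Kyle [20]. The information bound combines a fingerprinting identity [21] with a score estimate of the kind used in [22].

**Lemma 4.** Fix $j\in V$, disjoint nonempty groups $C_h\subseteq P\setminus\{j\}$, and integers $1\le\ell_h\le T$ such that $\sum_{i\in C_h}\psi(\epsilon_i\mathcal B_i\ell_h)\le m/36$ for each $h$. Let $N_h=\sum_{i\in C_h}\mathcal B_i$. For every partially private protocol there is an environment with

$$\mathbb E[Reg_j^T]\ge\frac{RL}{120}\Big(T\sum_hN_h^2\ell_h\Big)^{1/2}.$$

*Proof of Lemma 4.*

*Step 1: The environment.* For group $h$, form $\lfloor T/\ell_h\rfloor$ consecutive blocks of $\ell_h$ rounds. A *cell* is a group together with one of its blocks. Independently for each cell, draw the following *secrets*: a uniform $\theta\in[-1,1]^m$, and a vector $\zeta_i\in\{\pm1\}^m$ for each device of the group. Given $\theta$, all coordinates of these vectors are independent and $\mathbb E[\zeta_i\mid\theta]=\theta$.

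Let $H_t$ consist of the transcript before round $t$ and the secrets of all cells that ended before round $t$. In round $t$ of a cell, every sample of its device $i$ equals

$$\xi_i^t=\frac L{2\sqrt m}\big(\zeta_i-\mathbb E[\zeta_i\mid H_t]\big).$$

All other samples are zero. This defines the environment by induction on $t$. We fix versions of the conditional means with values in $[-1,1]^m$, so $\|\xi_i^t\|\le L$.

*Step 2: Independence.* Given $H_t$, the samples received by device $i$ before round $t$ are determined by its secret $\zeta_i$ in its running cell, if it has one. This secret takes finitely many values. The kernels of an output of $i$, one for each value, therefore have densities with respect to their average.

Multiply these densities and apply Bayes' rule. The law of the unrevealed secrets given $H_t$ is their prior law reweighted by a product $\prod_i\phi_i(\zeta_i,H_t)$, with one factor for each device in a running cell. Consequently:

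- (a) Given $H_t$, different cells are independent. Hence $\xi_i^t$ has mean zero given $H_t$ and the secrets of all other cells.
- (b) Given $H_t$ and the vector $\theta$ of a cell, the vectors $\zeta_i$ of that cell are independent.

Device $j$ receives only zero samples, so the kernel of $x_j^t$ depends on $H_t$ alone. Thus $\mathbb E\langle\xi_i^t,x_j^t\rangle=0$. If $\Sigma$ denotes the sum of all samples, then

$$\mathbb E[Reg_j^T]=R\,\mathbb E\|\Sigma\|.\tag{16}$$

*Step 3: A running cell stays hidden.* Fix a cell of group $h$, a round $t$ in it, and $i\in C_h$. Put $\alpha=\epsilon_i\mathcal B_i\ell_h$.

Fix all secrets except $\zeta_i$, and fix the randomness of the other devices. Up to round $t-1$, the rest of the system is then a driver for $i$. Changing $\zeta_i$ changes its rules in at most $\mathcal B_i\ell_h$ sample positions, and $H_t$ remains the same function of the outputs of $i$. Apply Definition 2 once for each position and average over the other devices' randomness. The densities $\mathsf p,\mathsf p'$ of $H_t$ for any two values of $\zeta_i$ then satisfy $|\log(\mathsf p/\mathsf p')|\le\alpha$.

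It follows that $\int|\mathsf p-\mathsf p'|\le2\tanh(\alpha/2)\le\alpha$, and so

$$\mathrm{KL}(\mathsf p\,\|\,\mathsf p')\le\min\Big\{\alpha,\int(\mathsf p-\mathsf p')\log\frac{\mathsf p}{\mathsf p'}\Big\}\le\min\{\alpha,\alpha^2\}\le2\psi(\alpha).$$

By convexity of KL, the mutual information of $\zeta_i$ and $H_t$ given all other secrets is at most $2\psi(\alpha)$. Given $\theta$, the remaining secrets are independent of $\zeta_i$. Hence $I(\zeta_i;H_t\mid\theta)\le2\psi(\alpha)$ as well.

Let $u_i=\mathbb E[\zeta_i-\theta\mid H_t,\theta]$. Hoeffding's lemma gives $\mathbb E[e^{\langle u,\zeta_i-\theta\rangle}\mid\theta]\le e^{\|u\|^2/2}$ for each fixed $u$. By the variational formula for KL at $u=u_i$, the divergence of the law of $\zeta_i$ given $(H_t,\theta)$ from its law given $\theta$ is at least $\|u_i\|^2/2$. Taking expectations,

$$\mathbb E\|u_i\|^2\le2I(\zeta_i;H_t\mid\theta)\le4\psi(\epsilon_i\mathcal B_i\ell_h).$$

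For $i\ne l$, (b) gives $\mathbb E\langle u_i,u_l\rangle=\mathbb E\langle\zeta_i-\theta,\zeta_l-\theta\rangle=0$.

Laplace's rule of succession gives $\mathbb E[\theta\mid(\zeta_i)_{i\in C_h}]=\sum_i\zeta_i/(|C_h|+2)$. Also, $H_t$ is independent of $\theta$ given these $\zeta_i$. Therefore $\hat\theta=\mathbb E[\theta\mid H_t]$ satisfies

$$2\hat\theta=\sum_{i\in C_h}\mathbb E[\zeta_i-\theta\mid H_t]=\mathbb E\Big[\sum_{i\in C_h}u_i\,\Big|\,H_t\Big].$$

By Jensen's inequality and orthogonality, $\mathbb E\|\hat\theta\|^2\le\frac14\sum_i\mathbb E\|u_i\|^2\le m/36$. Since $\|\zeta_i\|=\sqrt m$,

$$\mathbb E\langle\xi_i^t,\theta\rangle=\frac L{2\sqrt m}\Big(\frac m3-\mathbb E\langle\zeta_i,\hat\theta\rangle\Big)\ge\frac{L\sqrt m}{12}.\tag{17}$$

*Step 4: Summing over cells.* Let cell $e$ contain $M_e$ samples with sum $\Sigma_e$, and let $\theta_e$ be its vector $\theta$. A cell of group $h$ has $M_e=N_h\ell_h$. Put

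$$U=\sum_eM_e\theta_e,\qquad\Lambda^2=\sum_eM_e^2\ge\frac T2\sum_hN_h^2\ell_h.$$

By (a), $\mathbb E\langle\Sigma_e,\theta_{e'}\rangle=0$ for $e\ne e'$. So (17) gives $\mathbb E\langle\Sigma,U\rangle\ge L\sqrt m\,\Lambda^2/12$.

A sample from a round $t'\le t$ is a function of $H_t$ and the secrets of its own cell. By (a) again, the $\Sigma_e$ are orthogonal, and so $\mathbb E\|\Sigma\|^2\le L^2\Lambda^2$.

Each coordinate of $U$ is a sum of independent centered uniform variables. It has variance $\Lambda^2/3$ and fourth moment at most $\Lambda^4/3$. Hence $\mathbb E\|U\|^4\le m^2\Lambda^4/3$. Hölder's inequality gives

$$(\mathbb E\langle\Sigma,U\rangle)^2\le\mathbb E\|\Sigma\|\,(\mathbb E\|\Sigma\|^2)^{1/2}(\mathbb E\|U\|^4)^{1/2}.$$

Thus $\mathbb E\|\Sigma\|\ge\sqrt3L\Lambda/144$, and the lemma follows from (16). □

***Proof of Theorem 2.*** If $W<64N$, Lemma 3 suffices. Assume $W\ge64N$.

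Let $j$ be a non-DP device if one exists, and otherwise a device minimizing $\mathcal B_j\sqrt{\tau_j}$. Since $n\ge2$, Lemma 1 gives $\sum_{i\in P\setminus\{j\}}\mathcal B_i\sqrt{\tau_i}\ge W/4$. Use as groups the nonempty sets

$$C_h=\{i\in P\setminus\{j\}:2^h\le\tau_i<2^{h+1}\},\qquad h\ge6.$$

Devices with $\tau_i<64$ contribute at most $8N\le W/8$. Hence

$$\sum_hN_h2^{(h+1)/2}\ge W/8.\tag{18}$$

Write $\alpha_i=\epsilon_i\mathcal B_i\tau_i$, so that $\sum_{i\in P}\psi(\alpha_i)\le m$. Define $s_h\ge1$ by $\sum_{i\in C_h}\psi(s_h\alpha_i)=m$, and put $\ell_h=\min\{T,\lfloor s_h2^{h-6}\rfloor\}$. Then $\epsilon_i\mathcal B_i\ell_h\le s_h\alpha_i/64$ on $C_h$. By (7), the hypothesis of Lemma 4 holds.

Also by (7),

$$\frac1{s_h}\le\Big(\frac1m\sum_{i\in C_h}\psi(\alpha_i)\Big)^{1/2}\qquad\text{and}\qquad\frac1{s_h}\le\frac1m\sum_{i\in C_h}\alpha_i.$$

The first bound shows that $\sum_h1/s_h$ is at most the square root of the number of groups. This number is at most $1+\log_2T$. It is also at most the number of distinct pairs $(\mathcal B_i,\epsilon_i)$, since equal pairs have equal waiting times. The second bound, with $\alpha_i\le\psi(\alpha_i)+\sqrt{\psi(\alpha_i)}$, gives $\sum_h1/s_h\le1+\sqrt{|P|/m}$. In every case $\sum_h1/s_h\le2\sqrt K$.

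Since $\ell_h\ge\min\{T,s_h2^{h-7}\}$ and $2^h\le T$,

$$\sum_h\frac{2^{h+1}}{\ell_h}\le4+256\sum_h\frac1{s_h}\le23^2\sqrt K.$$

Cauchy–Schwarz and (18) now give $(\sum_hN_h^2\ell_h)^{1/2}\ge W/(184K^{1/4})$. Apply Lemma 4. The larger of this bound and that of Lemma 3 is at least their average, which proves the theorem. □

***Proof of Proposition 1.*** Put $\beta_i=\mathcal B_i/\epsilon_i$. After a change of variables, (2) maximizes $\sum_i\sqrt{\beta_i\alpha_i}$ subject to $0\le\alpha_i\le\epsilon_i\mathcal B_iT$ and $\sum_i\psi(\alpha_i)\le m$. By (7), $\sqrt{\alpha_i}\le\psi(\alpha_i)^{1/2}+\psi(\alpha_i)^{1/4}$. The Cauchy–Schwarz and Hölder inequalities give $W\le\overline W$.

Under the condition on $T$, both

$$\alpha_i=\frac{m\beta_i}{\sum_l\beta_l}\qquad\text{and}\qquad\alpha_i=\frac{\sqrt m\,\beta_i^{1/3}}{(\sum_l\beta_l^{2/3})^{1/2}}$$

are feasible. Their values are the two terms of $\overline W$.

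For $k\ge1$ equal DP devices, symmetry and convexity give $W=k\mathcal B\sqrt{\min\{T,\alpha/(\epsilon\mathcal B)\}}$, where $\psi(\alpha)=m/k$. By (7), $\alpha=\Theta(m/k+\sqrt{m/k})$. Here $K=1$, so Theorems 1 and 2 yield (3). They do so for $k=0$ as well. □

***Proof of Theorem 3.*** Let $(P^*,G^*)$ be an optimal design, with diameter $D^*$. If $P^*=\emptyset$, the candidate $(\emptyset,G_s)$ is optimal.

Otherwise let $r$ be the largest social distance from a device to $P^*$. A path in $G^*$ uses only social links until it first meets $P^*$. Hence $D^*\ge\max\{r,1\}$.

Consider the candidate for this $r$. By maximality in the Packing Step, every device is within social distance $3r$ of $P_r$. The diameter of the candidate is therefore at most $6r+2\le8D^*$.

The balls of the Selection Step are disjoint, and each contains a device of $P^*$. So there is an injection from $P_r$ to $P^*$ that does not decrease mini-batch sizes. In the form of (2) used in the preceding proof, $W$ cannot decrease when a device is added or a mini-batch is enlarged. Thus the load of $P_r$ is at most that of $P^*$, and the theorem follows. □

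### B. Pseudocode of DRiP

**Algorithm 1** DRiP at device $i$, for $T\ge2D$ and $A\ne\emptyset$

**Input:** A common breadth-first tree of $G_c$ and the parameters of Section III-B.

Start with an empty buffer and zero states. For each frame $s=1,\dots,S$:

1. Set $y_s=z_{s-1}$ and play $\mathcal P_{\mathcal X}(y_s)$ throughout the frame.
2. If $i\in A$, store the vector (4) for each arriving sample.
3. If $s\ge2$, use the rounds of this frame to sum and broadcast $a_{s-1}$ along the tree, and compute $z_s$ by (6). This step is not needed in the last frame.
4. At the end of the frame, set $a_{i,s}=0$. If $i\in A$, then with probability $p_i$ replace it by the buffer sum (for $i\notin P$) or by its private estimate from (5) (for $i\in P$), and empty the buffer.
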